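# A Note on the Price of Estimating Optimal Weights in Misspecified Regression Models with Heteroskedastic Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a linear model is fit to a non-linear function observed with known error variances $\sigma_i^2$ that are independent of the covariates. Long (2017) showed that the best least squares weights are $(\sigma_i^2+\Delta)^{-1}$, and that at each fixed distribution the misspecification parameter $\Delta$ can be estimated at no asymptotic cost. We determine how far any estimator can make this conclusion uniform. We assume a bounded non-atomic design, normal errors, and a ratio $R=o(n)$ between the largest and smallest variance. For regression functions of arbitrary shape, the optimally weighted risk can be matched uniformly if and only if $R=o(\sqrt n)$. When $R/\sqrt n\to\infty$, the smallest possible worst-case inflation of the risk is asymptotic to $\kappa\log(R^2/n)$, with $\kappa$ explicit. From $R\asymp\sqrt n$ onward, every estimator that is efficient for correctly specified models has unbounded risk relative to ordinary least squares. For a uniform design on $[0,1]^d$, an $\alpha$-Hölder non-linear component and $R=n^r$, the threshold moves to $r=1/2+\alpha/(2\alpha+d)$, and we again find the exact constant above it.

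## 1. Introduction

Data sets often mix a few very precise measurements with many noisy ones. If the fitted model is correct, the precise measurements should dominate the fit. If it is an approximation, they should not. The analyst rarely knows how good the approximation is, and in this note we compute what that ignorance costs.

We observe $(x_i,\sigma_i,y_i)$ for $1\le i\le n$, where
$$y_i=f(x_i)+\sigma_i\epsilon_i .$$
The variables $x_i\sim F_X$ in $\mathbb R^p$, $\sigma_i\sim F_\sigma$ and $\epsilon_i\sim F_\epsilon$ are all independent, and the errors $\epsilon_i$ have mean $0$ and variance $1$. Let $B=\mathbb E[xx^T]^{-1}$. The target is the coefficient $\beta=B\,\mathbb E[xf(x)]$ of the best linear approximation to $f$. Define
$$g(x)=f(x)-x^T\beta,\qquad A=B\,\mathbb E[g^2(x)xx^T]B,\qquad \Delta=\frac{\operatorname{tr}A}{\operatorname{tr}B},\qquad V(t)=\frac1{n\,\mathbb E[(\sigma^2+t)^{-1}]}.$$

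Long [10] proved that, among weighted least squares (WLS) estimators with weights $w(\sigma_i)$, the trace of the asymptotic variance is smallest for $w(\sigma)=(\sigma^2+\Delta)^{-1}$. The resulting first order risk is $\operatorname{tr}(B)V(\Delta)$. He also constructed an adaptive estimator with the same limit law. These results hold with $f$ and $F_\sigma$ fixed, so they do not say how unequal the variances may be at a given sample size.

Let $R$ bound the ratio of the largest to the smallest variance. We work with a bounded non-atomic design, normal errors and $R=o(n)$. An oracle who knows $\Delta$ attains the risk $\operatorname{tr}(B)V(\Delta)$ uniformly in this whole range. Without knowledge of $\Delta$, this is possible only for $R=o(\sqrt n)$. Above that threshold we find the unavoidable loss, including its constant. Below it, once $R\to\infty$, the estimator of [10] loses a factor of at least order $R$ in the worst case, and a simple modification removes the loss. We also show how smoothness of $g$ moves the threshold when the design is uniform.

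Section 2 gives an informal explanation of the threshold. Section 3 reviews earlier work and states the results, and Section 4 discusses them. The proofs are in Appendix A.

## 2. Precise Observations and Rare Departures from Linearity

This section is heuristic and is not used in the proofs.

Suppose $m$ observations have variance $1/R$ and the rest have variance $1$. The precise group matters for estimating $\beta$ when $mR\gtrsim n$. Now let $f$ depart from a linear function by a height $h$ on a set of probability $q$, scattered in many small pieces. This moves $\beta$ by about $qh$.

If $q$ is somewhat smaller than $1/m$, the precise observations will probably miss the set. They then agree closely on the wrong coefficient. If $h$ is at most of order one, the noisy observations cannot locate the pieces, and they register little more than a shift in their own least squares fit. The precise group therefore acts like a biased sample. Its bias can exceed $n^{-1/2}$ when $m\lesssim h\sqrt n$.

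The two requirements on $m$ are compatible when
$$R\gtrsim \sqrt n/h .$$
Without smoothness we may take $h\asymp1$. If $g$ is $\alpha$-Hölder in $d$ variables, tall pieces must also be wide, and they become visible once $h$ exceeds $n^{-\alpha/(2\alpha+d)}$.

## 3. Asymptotic Theory

### 3.1 Problem Setup and Related Literature

**Assumptions 1 (Design).** *$F_X$ does not depend on $n$, has bounded support and no atoms, and $\mathbb E[xx^T]$ is invertible.*

**Assumptions 2 (Errors and Response).** *$\epsilon\sim N(0,1)$, $\mathbb E[f^2(x)]<\infty$, $\|\beta\|\le n$, and $R^{-1}\le\sigma^2\le1$ almost surely. Here $R=R_n\ge1$ and $R/n\to0$.*

**Assumptions 3 (Smoothness).** *The first coordinate of $x$ is $1$ and the other $d=p-1$ are uniform on $[0,1]^d$. For a given $\alpha>0$, the Hölder norm $\|g\|_{C^\alpha}$, which includes the supremum norm, is at most $1$.*

For a given $F_X$, let $\mathcal P_0$ be the set of distributions satisfying Assumptions 1 and 2. For $\alpha>0$, let $\mathcal P_\alpha$ be the set that also satisfies Assumptions 3. Both $f$ and $F_\sigma$ vary over these models. The relative risk and the price of adaptation are
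$$\operatorname{RR}(\widehat\beta,P)=\frac{\mathbb E_P\|\widehat\beta-\beta\|^2}{\operatorname{tr}(B)V(\Delta)},\qquad \Pi_\alpha=\inf_{\widehat\beta}\sup_{P\in\mathcal P_\alpha}\operatorname{RR}(\widehat\beta,P).$$
The infimum is over all estimators, which may depend on $R$, $\alpha$ and $F_X$.

The bound on $\|\beta\|$ only keeps the risk finite when $X^TX$ can be singular or nearly so. Some bound on $R$ is also needed, even when $\Delta$ is known. Take $g=0$, with $\sigma^2=1/R$ with probability $1/n$ and $\sigma^2=1$ otherwise. Then $V(0)\le1/R$, but with probability near $1/e$ the sample has no precise observation. So the benchmark is out of reach for $R\gg n$.

Least squares as an approximation to an unknown function was studied by White [14]. The weights $(\sigma_i^2+\Delta)^{-1}$ also arise in random effects meta-analysis [4, 6], where Rukhin [12] analyzed the cost of not knowing $\Delta$ for normal random effects. The closest uniform result we know is due to Cummings, Feldman, McMillan and Talwar [5]. For a mean with heterogeneous binomial data, they match the oracle within a constant factor for precision ratios up to order $n/\log n$. They assume that the heterogeneity variance can be estimated within a constant factor from about $\log n$ precise units. We make no assumption of that kind, and we obtain matching lower bounds and exact constants.

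Logarithmic prices of adaptation are familiar from Lepski [9], Brown and Low [3] and Tsybakov [13]. Bickel [2] and Armstrong, Kline and Sun [1] study how to combine an unbiased estimator with a precise but possibly biased one, and our ratio criterion follows [1, 13]. In those problems the bias is a free parameter. Here the precise observations are a random subsample, so the model has no such parameter. The thresholds below identify when one effectively appears. Our lower bounds combine a sparse mixture in the style of Ingster [7] with a change of measure in the style of [3].

### 3.2 Asymptotic Results

Write $\lambda_1(\cdot)$ for the largest eigenvalue, and let $\kappa=\lambda_1(B)/\operatorname{tr}B$.

**Theorem 3.1.** *Under Assumptions 1 and 2:*

*(a) If $R/\sqrt n\to0$, then $\Pi_0\to1$.*

*(b) If $\liminf R/\sqrt n>0$, then $\liminf\Pi_0>1$.*

*(c) If $R/\sqrt n\to\infty$, then $\Pi_0=(1+o(1))\,\kappa\log(R^2/n)$.*

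This follows from Theorems 3.3, 3.4 and 3.6 below. All our results hold along subsequences, so $\Pi_0\to1$ if and only if $R=o(\sqrt n)$. Any other positive definite quadratic loss reduces to ours by a linear change of $x$. For the sinusoidal design of [10], at a known period with uniform phases and $K$ harmonics, $\kappa=2/(4K+1)$.

**Theorem 3.2.** *Under Assumptions 1–3, let $R=n^r$ with $0\le r<1$, and let*
$$r^*=\frac12+\frac{\alpha}{2\alpha+d}.$$

*(a) If $r<r^*$, then $\Pi_\alpha\to1$.*

*(b) If $r=r^*$, then $\liminf\Pi_\alpha>1$.*

*(c) If $r>r^*$, then $\Pi_\alpha=(2+o(1))\,\kappa\,(r-r^*)\log n$.*

The proof is in Section A.5.

### 3.3 Competing with OLS and Standard WLS

The lower bounds have one form for all the models. Put $h_n=1$ if $\alpha=0$ and $h_n=n^{-\alpha/(2\alpha+d)}$ otherwise, and let $R^*=\sqrt n/h_n$.

**Theorem 3.3.** *For each model $\mathcal P_\alpha$, $\alpha\ge0$:*

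*(a) $\liminf\Pi_\alpha\ge1$.*

*(b) Suppose $\liminf R/R^*>0$. If $\limsup_n\sup_{P\in\mathcal P_\alpha:\,g=0}\operatorname{RR}(\widehat\beta,P)\le1$, then*
$$\sup_{P\in\mathcal P_\alpha}\frac{n\,\mathbb E_P\|\widehat\beta-\beta\|^2}{\operatorname{tr}(A+\mathbb E[\sigma^2]B)}\to\infty. \tag{3.1}$$
*In particular $\liminf\Pi_\alpha>1$.*

*(c) If $R/R^*\to\infty$, then $\Pi_\alpha\ge(2-o(1))\,\kappa\log(R/R^*)$.*

Section A.1 gives the proof. The denominator in (3.1) is the trace of the asymptotic variance of ordinary least squares (OLS). At a fixed distribution, the estimator of [10] is asymptotically at least as good as both OLS and inverse variance weighting. By part (b), once $R$ reaches order $R^*$, matching inverse variance weighting for correct models rules out staying within any constant factor of OLS for incorrect ones.

### 3.4 Estimators Below the Threshold

Let $\widetilde\beta$ be the OLS estimator, with residuals $e_i=y_i-x_i^T\widetilde\beta$. Let $\widehat B=(n^{-1}X^TX)^{-1}$ and $z_i=\widehat Bx_i$. For $t\ge0$ define
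$$V_n(t)=\Big(\sum_i\frac1{\sigma_i^2+t}\Big)^{-1},\qquad w_i(t)=\frac{V_n(t)}{\sigma_i^2+t},\qquad T(t)=\widetilde\beta+\sum_iw_i(t)z_ie_i .$$
Thus $T(t)$ is a one-step version of WLS with weights $(\sigma_i^2+t)^{-1}$. We estimate $\Delta$ by
$$\widehat\Delta=\max\Big(0,\sum_ic_i(e_i^2-\sigma_i^2)\Big),\qquad c_i=\frac{\|z_i\|^2}{(n-1)\operatorname{tr}\widehat B}.$$
This is a regression form of the unweighted moment estimator of Cochran [4]. Every estimator of $\beta$ is set to $0$ if it is undefined, and is projected onto the ball $\{\|b\|\le n\}$ as a last step.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold, with normality weakened to a fixed bound on $\mathbb E[\epsilon^4]$. Then, uniformly over the model:*

*(a) The oracle satisfies $\operatorname{RR}(T(\Delta),P)\le1+o(1)$.*

*(b) If $R=o(\sqrt n)$, then $\operatorname{RR}(T(\widehat\Delta),P)\le1+o(1)$.*

The proof is in Section A.2. Only two moments of $g$ are needed, and they need not be bounded.

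The estimator of $\Delta$ in [10], started from OLS, is
$$\widehat\Delta_L=\max\Big(0,\frac{\sum_i\sigma_i^{-4}\|z_i\|^2(e_i^2-\sigma_i^2)}{\operatorname{tr}(\widehat B)\sum_i\sigma_i^{-4}}\Big).$$
The factors $\sigma_i^{-4}$ are meant to reduce variance, and they do not affect the limit law of the estimator of $\beta$ at a fixed distribution. They do affect its worst-case risk.

**Theorem 3.5.** *Under Assumptions 1 and 2, let $R\to\infty$ and $R=o(\sqrt n)$. Let $\widehat\beta$ be either WLS with weights $(\sigma_i^2+\widehat\Delta_L)^{-1}$ or $T(\widehat\Delta_L)$. Then $\sup_{P\in\mathcal P_0}\operatorname{RR}(\widehat\beta,P)\ge cR$ for some $c>0$ and all large $n$.*

Section A.3 gives the example.

### 3.5 Estimators Above the Threshold

When $R\gg\sqrt n$, some values of $\Delta$ that matter for the weights lie below the resolution of $\widehat\Delta$. In that range we use a variant of Lepski's method [9], with a cutoff $t^*$ and a level $\ell$.

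Let $t_j$ be the smallest $t\ge0$ with $\|w(t)\|=2^{-j}\|w(0)\|$. Keep the values $0=t_0<\dots<t_J$ that exist and are at most $2t^*$. Define
$$\Omega_j=\sum_iw_i(t_j)^2\sigma_i^2z_iz_i^T,\qquad \rho_j=(\sqrt{2\ell}+1)\,\lambda_1(\Omega_j)^{1/2}.$$
Let $\mathcal B_j$ be the closed ball with center $T(t_j)$ and radius $\rho_j$. Start at $T(0)$, project successively onto $\mathcal B_1,\dots,\mathcal B_J$, and call the result $\check\beta$. The final estimator is
$$\widehat\beta^*=\begin{cases}T(\widehat\Delta)&\text{if }\widehat\Delta>t^*,\\ \check\beta&\text{otherwise.}\end{cases}\tag{3.2}$$

**Theorem 3.6.** *Under Assumptions 1 and 2, suppose $\ell=\log(R/\sqrt n)\to\infty$, and take $t^*=\ell^2/\sqrt n$. Then*
$$\sup_{P\in\mathcal P_0}\operatorname{RR}(\widehat\beta^*,P)\le(2+o(1))\kappa\ell .$$

The proof is in Section A.4.

### 3.6 Confidence Regions

In the simulations of [10], plug-in confidence regions around weighted estimators undercover, while oracle regions are close to nominal. Above the threshold, uniform coverage has a cost that is polynomial in $R/R^*$. This parallels the non-adaptation result of Low [11].

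**Theorem 3.7.** *Let $\alpha\ge0$ and $R/R^*\to\infty$. Suppose a confidence region has coverage at least $0.95$ at every $P\in\mathcal P_\alpha$ with $|g|\le1$. For large $n$ there is a $P\in\mathcal P_\alpha$ with $g=0$ under which, with probability at least $0.8$, the squared diameter of the region exceeds $c(R/R^*)V(0)$. The constant $c>0$ depends only on $F_X$ and $\alpha$.*

The proof is in Section A.6.

## 4. Discussion

### 4.1 Other Problems

We have not found the limiting value of $\Pi_0$ when $R/\sqrt n$ tends to a positive constant. The upper bounds in Theorem 3.2 use a known $\alpha$ and a uniform design, and they treat only $R=n^r$. The grouped unknown variances and covariate-dependent variances considered in [10] are outside our model.

### 4.2 Conclusions

In the models studied here, the variance ratio decides whether the optimal weights can be learned at no cost. Below $\sqrt n$ they can, for every square integrable $f$. The estimate of $\Delta$ should then draw on all observations, because a small precise group cannot reveal a departure that it has missed. Above $\sqrt n$, with no restriction on $f$, every estimator pays a logarithmic factor. Smoothness postpones this loss, but for every finite $\alpha$ it begins well before $R$ reaches $n$.

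## Appendix A. Technical Notes

Throughout, $s=1/R$ and $n$ is large. The constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the distribution in the model, and all $o(1)$ terms in the upper bounds are uniform.

### A.1 Proof of Theorem 3.3

Projection onto $\{\|b\|\le n\}$ does not increase the loss, so we assume $\|\widehat\beta\|\le n$. Write $\lambda_1=\lambda_1(B)$.

**1. A prior.** Fix $\eta\in(0,1)$. Let $\theta,\tau,\pi>0$ be parameters, possibly depending on $n$, such that $\tau$, $\pi$ and $1/\theta$ are bounded and $\theta/\tau=O(\log^2n)$. Put
$$h=\tau h_n,\qquad q=\frac{\theta}{h\sqrt n},\qquad \delta=\frac{\pi}{nq}=\frac{\pi\tau}{\theta R^*}.$$
Then $q\to0$ and $\delta\to0$. Let $\sigma^2=s$ with probability $\delta$ and $\sigma^2=1$ otherwise. Call an observation *precise* in the first case. Let $P_b$ be the law of the data when $f(x)=x^Tb$.

Choose $v$ with $Bv=\lambda_1v$ and $\|v\|^2=\lambda_1$, so that $\mathbb E[(x^Tv)^2]=1$. For $\|b\|\le1$ and $\omega\in\{0,1\}^k$, let
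$$f_\omega(x)=x^Tb+h\,x^Tv\sum_{j=1}^k\omega_j\varphi_j(x).$$
The functions $0\le\varphi_j\le1$ are supported in disjoint cells of probability $1/k$, chosen as follows.

* If $\alpha=0$, take $k=n$ and let the $\varphi_j$ be the indicators of the cells. Such a partition exists because $F_X$ has no atoms.
* If $\alpha>0$, the cells are equal cubes and the $\varphi_j$ are rescaled copies of one smooth function supported inside the unit cube. Make this function equal to $1$ on enough of the cube that $\|B\,\mathbb E[xx^Tv\sum_j\varphi_j]-v\|\le\eta\|v\|/2$ for every $k$. The perturbation has Hölder norm at most $Chk^{\alpha/d}$. Take $k\asymp h^{-d/\alpha}$ so that this is at most $1/2$.

The coefficient of $f_\omega$ is $\beta=b+h\sum_j\omega_jB\,\mathbb E[xx^Tv\varphi_j]$. Hence $\|\beta-b\|\le Ch$, and each $f_\omega$ gives a distribution in $\mathcal P_\alpha$. In both cases $qk\to\infty$. The quantity $nh^2/k$ equals $\tau^2$ if $\alpha=0$ and is of order $\tau^{2+d/\alpha}$ otherwise.

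Let the $\omega_j$ be independent Bernoulli$(q)$ variables, and let $Q$ be the joint law of $\omega$ and the data. Then
$$\mathbb E_Q\Delta\le C\,\mathbb E_Q\!\int(f_\omega-x^Tb)^2dF_X\le Cqh^2\to0.\tag{A.1}$$
The mean of $\sqrt n(\beta-b)$ is within $\eta\theta\|v\|/2$ of $\theta v$. Its total variance is at most $Cnh^2q/k=C\theta^2/(qk)$. Therefore
$$Q\big(\|\sqrt n(\beta-b)-\theta v\|\le\eta\theta\sqrt{\lambda_1}\big)\to1.\tag{A.2}$$

**2. Change of measure.** Obtain $Q'$ from $Q$ by deleting the perturbation from the precise observations. The probability that some precise observation lies in a cell with $\omega_j=1$ is at most $n\delta q=\pi$. So $Q$ and $Q'$ are within $\pi$ in total variation.

The likelihood ratio of the data under $Q'$ to $P_b$ is $\Lambda=\prod_j\{1+q(\Lambda_j-1)\}$. Here $\Lambda_j$ is the normal likelihood ratio for the non-precise observations in cell $j$. Under $P_b$, given all $(x_i,\sigma_i)$, the $\Lambda_j$ are independent with mean $1$. Their second moments are at most $\prod_i(1+W_{ij})$, where
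$$W_{ij}=\exp\{h^2(x_i^Tv)^2\varphi_j(x_i)^2\}-1\ge0.$$
Fix $\gamma\in(0,1]$ and put $c_\gamma=\gamma(1+\gamma)/(2-2q)$. Taylor's theorem gives $(1+u)^{1+\gamma}\le1+(1+\gamma)u+c_\gamma u^2$ for $u\ge-q$. Thus
$$\mathbb E_{P_b}\Lambda^{1+\gamma}\le\mathbb E\prod_j\Big[1+c_\gamma q^2\Big\{\prod_i(1+W_{ij})-1\Big\}\Big].$$

The product is a multilinear polynomial in the $W_{ij}$ with non-negative coefficients. A monomial containing $W_{ij}W_{ij'}$ with $j\ne j'$ vanishes, and every other monomial has independent factors. So we get an upper bound by replacing each $W_{ij}$ with its mean $\mu_j$. This bound is at most $\exp\{c_\gamma q^2\sum_j(e^{n\mu_j}-1)\}$.

We have $\sum_j\mu_j\le e^{Ch^2}h^2$ and $n\mu_j\le Ce^{Ch^2}nh^2/k$. Using $e^u-1\le ue^u$ and $nq^2h^2=\theta^2$, we obtain
$$\mathbb E_{P_b}\Lambda^{1+\gamma}\le\exp\{\gamma(1+\gamma)\Theta\theta^2/2\},\tag{A.3}$$
where $\Theta$ is bounded, and $\Theta\to1$ if $\tau\to0$. By Hölder's inequality, every event $E$ determined by the data satisfies
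$$Q(E)\le\pi+\big\{e^{(1+\gamma)\Theta\theta^2/2}P_b(E)\big\}^{\gamma/(1+\gamma)}.\tag{A.4}$$

**3. Part (a).** Take $g=0$ with any admissible $F_\sigma$, and give $\beta$ the prior $N(0,I)$. Let $S=\sum_i\sigma_i^{-2}x_ix_i^T$. The posterior mean is $\bar\beta=(I+S)^{-1}\sum_i\sigma_i^{-2}x_iy_i$. By Jensen's inequality and $\mathbb ES=B^{-1}/V(0)$, the Bayes risk of $\widehat\beta$ is
$$\mathbb E\operatorname{tr}(I+S)^{-1}+\mathbb E\|\widehat\beta-\bar\beta\|^2\ \ge\ (1-o(1))\operatorname{tr}(B)V(0)+\mathbb E\|\widehat\beta-\bar\beta\|^2.\tag{A.5}$$
The event $\|\beta\|>n$ contributes an exponentially small amount, while $V(0)\ge n^{-2}$. This proves (a).

**4. Part (b).** The models increase with $R$, so we may assume $R=c_0R^*$ for a constant $c_0>0$. Fix $\theta$. Take $\eta=1/2$, $\pi=1/8$ and $\tau=8\theta/c_0$, so that $\delta=1/R$. Then $S/n\to2B^{-1}$ in probability.

The hypothesis and (A.5) give $n\mathbb E\|\widehat\beta-\bar\beta\|^2\to0$ under the normal prior. The same is therefore true under $P_b$ for some sequence $b=b_n$ in the unit ball. Define
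$$N=\frac{B}{2\sqrt n}\sum_i\sigma_i^{-2}x_i(y_i-x_i^Tb).$$
Under $P_b$ we have $\sqrt n(\bar\beta-b)=N+o_P(1)$. So the event $E=\{\|\sqrt n(\widehat\beta-b)-N\|>1\}$ has $P_b(E)\to0$. By (A.4), $Q(E)\le1/8+o(1)$.

Outside another event of $Q$-probability at most $1/8$, no precise observation is perturbed. In that case
$$N=N_0+\frac B{2\sqrt n}\sum_{i:\sigma_i=1}x_i\{f_\omega(x_i)-x_i^Tb\},\qquad N_0=\frac B{2\sqrt n}\sum_i\frac{x_i\epsilon_i}{\sigma_i}.$$
Given $\omega$, the second term has mean $(1-\delta)\sqrt n(\beta-b)/2$. Its expected conditional variance tends to $0$ by (A.1). Also $\mathbb E\|N_0\|^2\le\operatorname{tr}(B)/2$, so $Q(\|N_0\|^2>2\operatorname{tr}B)\le1/4$. Together with (A.2), this shows that with $Q$-probability at least $1/2-o(1)$,
$$\sqrt n\|\widehat\beta-\beta\|\ge\theta\sqrt{\lambda_1}/4-\sqrt{2\operatorname{tr}B}-2.$$

The denominator in (3.1) is at most $(1+\Delta)\operatorname{tr}B$, whose $Q$-mean tends to $\operatorname{tr}B$. Since $\theta$ is arbitrary, (3.1) follows. By Jensen's inequality that denominator is at least $n\operatorname{tr}(B)V(\Delta)$. So no sequence of estimators has maximal relative risk tending to $1$ along any subsequence. With (a), this gives $\liminf\Pi_\alpha>1$.

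**5. Part (c).** Let $\ell=\log(R/R^*)$, which is at most $\log n$. Take
$$b=0,\qquad \tau=\pi=1/\ell,\qquad \theta^2=2(1-\eta)\ell,\qquad \gamma=\eta .$$
Let $\bar r$ be the maximal relative risk of $\widehat\beta$. Since $\kappa\le1$, we may assume $\bar r\le2\ell$. We have $V(0)\le1/(n\delta R)$, so Markov's inequality gives
$$P_0(\sqrt n\|\widehat\beta\|>1)\le C\ell^4e^{-\ell}.$$
The exponent in (A.4) is $(1-\eta^2+o(1))\ell$. Hence $Q(\sqrt n\|\widehat\beta\|>1)\to0$. By (A.1), (A.2) and $nV(\Delta)\le1+\Delta$,
$$(1+o(1))\,\bar r\operatorname{tr}B\ \ge\ n\,\mathbb E_Q\|\widehat\beta-\beta\|^2\ \ge\ (2-o(1))(1-\eta)^3\lambda_1\ell.$$
Letting $\eta\downarrow0$ completes the proof. ∎

### A.2 Proof of Theorem 3.4

**1. The weights.** The function $V_n$ is concave, being a multiple of a harmonic mean of affine functions. Direct calculation gives
$$\sum_iw_i^2(\sigma_i^2+t)=V_n(t),\qquad V_n'=\|w\|^2\ge\frac1n,\qquad \max_iw_i\le\frac Rn,\qquad |w_i'|\le\frac{w_i}{s+t}.\tag{A.6}$$
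For the last bound, note that $w_i'/w_i=\sum_jw_j/(\sigma_j^2+t)-1/(\sigma_i^2+t)$. Also $V_n(t)/(s+t)$ is non-increasing and $V_n(t)/(1+t)$ is non-decreasing. Treating $t\ge t'$ and $t<t'$ separately, we get
$$\sum_iw_i(t)^2(\sigma_i^2+t')\le\max\Big(\frac{s+t}{s+t'},\frac{s+t'}{s+t}\Big)V_n(t').\tag{A.7}$$

Apply the identity $1/u=1/\mu-(u-\mu)/\mu^2+(u-\mu)^2/(\mu^2u)$ with $u=1/V_n(t)$ and $\mu=\mathbb Eu$. Since $\operatorname{Var}u\le\mu/(s+t)$ and $u\ge n/(1+t)$, it gives
$$\mathbb EV_n(t)\le(1+R/n)V(t).$$
It is therefore enough to compare conditional risks with $V_n(\Delta)$. In the rest of this section, and in Sections A.4 and A.5, we condition on $\sigma_1,\dots,\sigma_n$.

**2. The design.** Let $G$ be the event that $\widehat B$ exists and $\|\widehat B-B\|\le n^{-1/4}$. Hoeffding's inequality gives $P(G^c)\le Ce^{-c\sqrt n}$. The loss after projection is at most $4n^2$ and $V_n\ge n^{-2}$, so $G^c$ is negligible. We work on $G$ and ignore the projection.

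Let $\mathcal S$ denote the unordered sample $\{x_1,\dots,x_n\}$, and write $\|U\|_{\mathcal S}^2=\mathbb E[\|U\|^2\mid\mathcal S]$. Define
$$\beta_X=\frac1n\sum_iz_if(x_i),\qquad \widetilde g_i=f(x_i)-x_i^T\beta_X,\qquad D=\sum_ic_i\widetilde g_i^2 .$$
Then $G$, $\beta_X$ and $D$ are functions of $\mathcal S$. We have $\beta_X-\beta=n^{-1}\widehat B\sum_ix_ig(x_i)$ and $\widetilde g_i=g(x_i)-x_i^T(\beta_X-\beta)$. On $G$, $\|\widehat BB^{-1}\|\le1+o(1)$. Since $\mathbb E[xg]=0$ and $\mathbb E\|Bxg\|^2=\operatorname{tr}A$, these facts and Minkowski's inequality give
$$\mathbb E[1_G\|\beta_X-\beta\|^2]\le(1+o(1))\frac{\Delta\operatorname{tr}B}n,\qquad \mathbb E[1_GD]\le(1+o(1))\Delta.\tag{A.8}$$
By Jensen's inequality, every non-negative, non-decreasing concave function $\phi$ then satisfies
$$\mathbb E[1_G\phi(D)]\le(1+o(1))\phi(\Delta).\tag{A.9}$$

**3. Fixed weights.** Let $\zeta=\widetilde\beta-\beta_X=n^{-1}\sum_iz_i\sigma_i\epsilon_i$. For $a\in\mathbb R^n$ put
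$$U(a)=\sum_ia_iz_i\widetilde g_i+\sum_ia_iz_i\sigma_i\epsilon_i-\sum_ia_i(z_ix_i^T-I)\zeta.\tag{A.10}$$
Then $T(t)-\beta_X=U(w(t))$ and $T'(t)=U(w'(t))$.

Given $\mathcal S$, the $x_i$ are in uniformly random order. Randomly ordered vectors $v_i$ that sum to zero satisfy the sampling identity
$$\mathbb E\Big\|\sum_ia_iv_i\Big\|^2=\frac{\sum_i\|v_i\|^2}{n-1}\sum_i(a_i-\bar a)^2.\tag{A.11}$$
Both $z_i\widetilde g_i$ and $z_ix_i^T-I$ sum to zero, and $n^{-1}\sum_iz_iz_i^T=\widehat B$. So if $a$ is a function of $\mathcal S$, the three terms of (A.10) have conditional mean zero. Their conditional second moments are, respectively,
$$\operatorname{tr}(\widehat B)D\sum_i(a_i-\bar a)^2,\qquad \operatorname{tr}(\widehat B)\sum_ia_i^2\sigma_i^2,\qquad\text{at most }\ C\|a\|^2/n.\tag{A.12}$$
The first two terms are uncorrelated, and $\|a\|^2/n\le(R/n)\sum_ia_i^2\sigma_i^2$. Hence
$$\|U(a)\|_{\mathcal S}^2\le(1+o(1))\operatorname{tr}(B)\Big\{D\sum_i(a_i-\bar a)^2+\sum_ia_i^2\sigma_i^2\Big\}.\tag{A.13}$$

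Since $\mathbb E[U(a)\mid\mathcal S]=0$, we may add (A.8) and (A.13). For non-random $t\ge\Delta$ this gives
$$\mathbb E[1_G\|T(t)-\beta\|^2]\le(1+o(1))\operatorname{tr}(B)V_n(t),\tag{A.14}$$
which proves (a).

For $a=w(D)$, the braces in (A.13) equal $V_n(D)-D/n$. This is a non-negative, non-decreasing concave function of $D$. By (A.8) and (A.9),
$$\mathbb E[1_G\|T(D)-\beta\|^2]\le(1+o(1))\operatorname{tr}(B)V_n(\Delta).$$
Part (b) now follows from (A.9), once we show that
$$\|T(\widehat\Delta)-T(D)\|_{\mathcal S}^2\le CRn^{-1/2}V_n(D).\tag{A.15}$$

**4. The error of $\widehat\Delta$.** We have $|\widehat\Delta-D|\le|\Psi|$, where
$$\Psi=2\sum_ic_i\widetilde g_i\sigma_i\epsilon_i+\sum_ic_i\sigma_i^2(\epsilon_i^2-1)-2\sum_ic_i(\widetilde g_i+\sigma_i\epsilon_i)x_i^T\zeta+\sum_ic_i(x_i^T\zeta)^2 .$$
On $G$, $c_i\le C/n$ and $\mathbb E[\|\zeta\|^4\mid X]\le C/n^2$. Use independence for the first two sums and the Cauchy–Schwarz inequality for the third. This gives
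$$\mathbb E[\Psi^2\mid X]\le C(1+D)/n.\tag{A.16}$$

Given $X$, $U(a)$ is affine in the $\epsilon_i$, so $\mathbb E[\|U(a)\|^4\mid X]\le C\,\mathbb E[\|U(a)\|^2\mid X]^2$. Suppose $W\ge0$ and $\mathbb E[W^2\mid X]\le\overline W^2$, where $\overline W$ is a function of $\mathcal S$. The Cauchy–Schwarz inequality given $X$, followed by (A.13), yields
$$\mathbb E[W\|U(a)\|^2\mid\mathcal S]\le C\,\overline W\sum_ia_i^2(\sigma_i^2+D).\tag{A.17}$$

**5. Proof of (A.15).** Let
$$M(t)=\sum_iw_i(t)^2(\sigma_i^2+D)=V_n(t)-(t-D)V_n'(t).$$
By (A.6), the sum in (A.17) is at most $M(t)/(s+t)^2$ when $a=w'(t)$.

On $\{\widehat\Delta>D\}$ we have $\|T(\widehat\Delta)-T(D)\|^2\le|\Psi|\int_D^\infty\|T'(t)\|^2dt$. For $D\le t\le2D+s$, (A.7) gives $M(t)\le2V_n(D)$. For larger $t$,
$$\frac{M(t)}{(s+t)^2}\le\frac{M(t)}{(t-D)^2}=-\frac d{dt}\frac{V_n(t)}{t-D}.$$
Since $V_n(2D+s)\le2V_n(D)$, it follows that $\int_D^\infty M(t)(s+t)^{-2}dt\le4V_n(D)/(s+D)$. Apply (A.17) with $W=|\Psi|$. Because $\sqrt{1+D}/(s+D)\le R$, this event contributes at most $CRn^{-1/2}V_n(D)$.

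Next let $t<D$. Then
$$M(t)\le\frac{s+D}{s+t}\cdot\frac{1+t}{1+D}\,V_n(D)\le\frac{s+D}{s+t}\Big(\frac{R(s+t)}{1+D}\Big)^{1/2}V_n(D).$$
Chebyshev's inequality, (A.16) and (A.17) give
$$\big\|1_{\{\widehat\Delta\le t\}}T'(t)\big\|_{\mathcal S}^2\le C\sqrt{\frac Rn}\ \frac{(s+D)V_n(D)}{(D-t)(s+t)^{5/2}}.$$
The substitution $u=(s+t)/(s+D)$ shows that
$$\int_0^D(D-t)^{-1/2}(s+t)^{-5/4}dt\le CR^{1/4}(s+D)^{-1/2}.$$
By Minkowski's integral inequality, $\{\widehat\Delta<D\}$ also contributes at most $CRn^{-1/2}V_n(D)$. ∎

### A.3 Proof of Theorem 3.5

Let $\sigma^2=s$ with probability $s$ and $\sigma^2=1$ otherwise. Fix a unit vector $u$ and $c>0$ with $P(x^Tu\ge c)>0$. Choose $H\subset\{x^Tu\ge c\}$ with probability $q=R/n$, and let $f=q^{-1/2}1_H$. Then
$$\mathbb Ef^2=1,\qquad V(\Delta)\le C/n,\qquad \|\beta\|^2\asymp R/n .$$
Also $\|\widetilde\beta\|^2=O_P(R/n)=o_P(s)$.

Let $E$ be the event that no observation has both $\sigma_i^2=s$ and $x_i\in H$. Then $P(E)=(1-1/n)^n\to1/e$. There are $ns(1+o_P(1))$ precise observations, and on $E$ their residuals are $\sqrt s\,\epsilon_i-x_i^T\widetilde\beta$. So on $E$, apart from an event of vanishing probability,
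$$\sum_{i:\sigma_i^2=s}e_i^2\le3ns^2,\qquad \sum_ie_i^2\le\sum_iy_i^2\le5n,\qquad \sum_i\sigma_i^{-4}\ge nR/2 .$$
These bounds give $\widehat\Delta_L\le Cs$. The total weight $W_0$ that $w=w(\widehat\Delta_L)$ puts on the precise observations is therefore bounded below by a positive constant.

A $w$-weighted sum is a convex combination of the averages over the two variance groups. Hence, on $E$,
$$\sum_iw_ix_ix_i^T=B^{-1}+o_P(1),\qquad \sum_iw_ix_iy_i=(1-W_0)B^{-1}\beta+O_P(n^{-1/2}).$$
Both estimators therefore equal $(1-W_0)\beta+o_P(\|\beta\|)$ on $E$. Their risk is at least $cR/n$. ∎

### A.4 Proof of Theorem 3.6

**Lemma A.1.** *Suppose the errors are normal, $\ell\to\infty$, $J\le C\ell$, and $V_n(2t^*)\le\ell^Ce^\ell V_n(0)$. If $t\in[0,2t^*]$ is a function of $\mathcal S$, then on $G$*
$$\|\check\beta-\beta_X\|_{\mathcal S}\le\{(2+o(1))\ell\lambda_1(B)V_n(t)\}^{1/2}+C(s+D)^{1/2}\|w(t)\|.$$

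*Proof.* Let $j_0$ be the largest index with $t_{j_0}\le t$. Since $\|w\|^2=V_n'$ is continuous and non-increasing, $\|w(t_{j_0})\|\le2\|w(t)\|$. Write $T(t_j)-\beta_X=\xi_j+\chi_j$, where $\xi_j$ is the middle term of (A.10).

After step $j_0$ the iterate lies in $\mathcal B_{j_0}$. Projections are non-expansive, so projecting onto $\mathcal B_j$ increases the distance to $\beta_X$ by at most $\operatorname{dist}(\beta_X,\mathcal B_j)$. Thus
$$\|\check\beta-\beta_X\|\le\rho_{j_0}+\|\xi_{j_0}\|+\sum_{j\ge j_0}\|\chi_j\|+\sum_{j>j_0}(\|\xi_j\|-\rho_j)_+ .$$

We bound the four terms. By (A.12), $\|\xi_{j_0}\|_{\mathcal S}^2\le CV_n(t)$ and $\|\chi_j\|_{\mathcal S}\le C(s+D)^{1/2}\|w(t_j)\|$. The latter bounds form a geometric series, which gives the second term in the lemma.

Apply (A.11) to the matrices $z_iz_i^T-\widehat B$ with $a_i=w_i(t_j)^2\sigma_i^2$. Here $\sum_ia_i\le V_n(t_j)$ and $\|a\|\le V_n(t_j)\|w(t_j)\|\le V_n(t_j)\sqrt{R/n}$. Hence
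$$\mathbb E[\lambda_1(\Omega_j)\mid\mathcal S]\le(1+o(1))\lambda_1(B)V_n(t_j).\tag{A.18}$$
This bounds $\|\rho_{j_0}\|_{\mathcal S}$ by the leading term in the lemma.

Finally, $\xi_j\sim N(0,\Omega_j)$ given $X$. For $Z\sim N(0,I_p)$,
$$\mathbb E(\|Z\|-\sqrt{2\ell}-1)_+^2\le C\ell^pe^{-\ell-\sqrt{2\ell}}.$$
By (A.18) and the hypotheses, the last sum has norm at most $J\{\ell^Ce^{-\sqrt{2\ell}}V_n(0)\}^{1/2}=o(V_n(0)^{1/2})$. ∎

We turn to the theorem. Part 1 of Section A.2 gives $V_n(t)\le(1+Rt)V_n(0)$ and $\|w(t)\|\ge\|w(0)\|/(1+Rt)$. Since $Rt^*=\ell^2e^\ell$, the hypotheses of the lemma hold.

A polynomial $\Psi$ of degree two in normal variables satisfies $P(|\Psi|>u\|\Psi\|_2)\le Ce^{-cu}$ with universal constants [8, Theorem 6.7]. With (A.16), this gives
$$P(|\Psi|\ge v/2\mid X)\le Ce^{-cv\sqrt{n/(1+v)}}\le C(1+Rv)^{-8}\quad\text{for }v\ge\max(t^*,D).\tag{A.19}$$
To check the second inequality when $v\le1$, use $v\sqrt n\ge\ell^2$ to get $\log(1+Rv)\le\ell+\log(1+v\sqrt n)=o(v\sqrt n)$. When $v>1$, use $\log(1+Rv)\le\log(1+nv)=o(\sqrt{nv})$.

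**1. The event $\widehat\Delta>t^*$.** Let $u(t)=\log\{(s+t)/(s+D)\}$. Let $E_t$ be the event that $\widehat\Delta>t^*$ and $t$ lies between $D$ and $\widehat\Delta$.

* If $u(t)>1$, then $t\ge2D$. So $E_t$ implies $|\Psi|\ge v/2$ for $v=\max(t,t^*)$.
* If $u(t)<-1$, then $t\le D/2$. So $E_t$ implies $D>t^*$ and $|\Psi|\ge v/2$ for $v=D$.

In both cases $1+Rv\ge e^{|u(t)|}$. Hence $P(E_t\mid X)\le Ce^{-8|u(t)|}$ for every $t$. By (A.7), (A.17) and Minkowski's inequality,
$$\big\|1_{\{\widehat\Delta>t^*\}}\{T(\widehat\Delta)-T(D)\}\big\|_{\mathcal S}\le CV_n(D)^{1/2}\int e^{-2|u|+|u|/2}du\le CV_n(D)^{1/2}.$$
Also $\|T(D)-\beta_X\|_{\mathcal S}^2\le CV_n(D)$ by (A.13).

**2. The event $\widehat\Delta\le t^*$.** If $D\le2t^*$, apply Lemma A.1 with $t=D$, and note that $(s+D)\|w(D)\|^2\le V_n(D)$.

If $D>2t^*$, use $\|\check\beta-\beta_X\|\le\rho_J+\|T(t_J)-\beta_X\|$. By (A.18), $\|\rho_J\|_{\mathcal S}^2\le(2+o(1))\ell\lambda_1(B)V_n(D)$. By (A.19) with $v=D$, (A.17) and (A.7), the second term contributes at most $C(1+RD)^{-3}V_n(D)$ on this event.

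Combining the two events,
$$\|\widehat\beta^*-\beta_X\|_{\mathcal S}^2\le(2+o(1))\ell\lambda_1(B)V_n(D).$$
The theorem follows from (A.8), (A.9) and $\Delta/n\le V_n(\Delta)$. ∎

### A.5 Proof of Theorem 3.2

The lower bounds are contained in Theorem 3.3. For the upper bounds we construct a finer estimate of $\Delta$. Put $L=\log n$ and $m=\lceil h_n\sqrt n\rceil$, so that $h_n^2/m\le m/n\le2/R^*$.

Let $I_0$ index the $m$ smallest variances, and let $\bar\sigma^2$ be the largest of these. Split the other indices into halves $I_1$ and $I_2$. Set
$$t^*=(m/n+\bar\sigma^2/\sqrt m)L^7,$$
which tends to $0$. Below, *with high probability* means with probability at least $1-Cn^{-5}$. The exceptional events contribute $O(n^{-3})$ to the risk and are negligible.

**1. A pilot estimate.** Let $\beta^\circ$ be the OLS estimator on $I_1$, and put $g^\circ=f-x^T\beta^\circ$ and $e_i^\circ=y_i-x_i^T\beta^\circ$. Since $|g|\le1$, sub-Gaussian tail bounds give $\|\beta^\circ-\beta\|\le C\sqrt{L/n}$ with high probability. In that case $\|g^\circ\|_{C^\alpha}\le2$.

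Divide $[0,1]^d$ into $k\asymp nh_n^2$ equal cubes. Take the orthonormal piecewise Legendre basis $\{\psi\}$ of degree at most $\lceil\alpha\rceil-1$. Let $\widehat g$ have coefficients $|I_2|^{-1}\sum_{i\in I_2}\psi(x_i)e_i^\circ$ in this basis.

The bias of $\widehat g$ for $g^\circ$ is at most $Ck^{-\alpha/d}\le Ch_n$. The basis functions are bounded by $C\sqrt k$. By Bernstein's inequality, with high probability all coefficient errors are at most $C\sqrt{L/n}$. Thus $\|\widehat g-g^\circ\|_\infty\le Ch_n\sqrt L\le h_nL$.

**2. Estimating $\Delta$.** Let $\varpi(x)=\|Bx\|^2/\operatorname{tr}B$, so that $\Delta=\int\varpi g^2dF_X$. Let $H=\{|\widehat g|>h_nL^2\}$, and define
$$\widehat\Delta_\alpha=\max\Big(0,\ \int_H\varpi\,\widehat g^2dF_X+\frac1m\sum_{i\in I_0,\,x_i\notin H}\varpi(x_i)\{(e_i^\circ)^2-\sigma_i^2\}\Big).$$
Condition on the data in $I_1\cup I_2$, and suppose the bounds of part 1 hold. Let $\Delta_1$ and $\Delta_2$ be the integrals of $\varpi(g^\circ)^2$ over $H$ and its complement. Then $|\Delta_1+\Delta_2-\Delta|\le\Delta/L+CL^2/n$. The integral in $\widehat\Delta_\alpha$ equals $(1+O(1/L))\Delta_1$.

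Outside $H$ we have $|g^\circ|\le2h_nL^2$. Split the average in $\widehat\Delta_\alpha$ as $S_1+S_2+S_3$, according to
$$(e_i^\circ)^2-\sigma_i^2=g^\circ(x_i)^2+2g^\circ(x_i)\sigma_i\epsilon_i+\sigma_i^2(\epsilon_i^2-1).$$
Use Bernstein's inequality for $S_1$ and $S_3$, and a conditional normal tail bound for $S_2$. With high probability,
$$|S_1-\Delta_2|\le\frac{\Delta_2}L+\frac{Ch_n^2L^6}m,\qquad |S_2|\le\frac{S_1}L+\frac{C\bar\sigma^2L^2}m,\qquad |S_3|\le C\bar\sigma^2\sqrt{\frac Lm}.$$
Consequently, with high probability,
$$|\widehat\Delta_\alpha-\Delta|\le C(\Delta+t^*)/L.\tag{A.20}$$

**3. Two bounds.** For $t\ge0$, write $V_n(t+2t^*)/V_n(t)=\sum_iV_n(t+2t^*)/(\sigma_i^2+t)$. Each term with $i\in I_0$ is at most $2R/n$. Each other term is at most $w_i(t+2t^*)(1+2t^*/\bar\sigma^2)$. Since $\bar\sigma^2\ge1/R$,
$$\frac{V_n(t+2t^*)}{V_n(t)}\le1+C\Big(\frac R{R^*}+\frac1{\sqrt m}\Big)L^7.\tag{A.21}$$

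Next fix a non-random $t'\ge\Delta$. For $|t-t'|\le Ct'/L$, equations (A.6)–(A.8) and (A.13) give $\mathbb E[1_G\|T'(t)\|^2]\le CV_n(t')/(s+t')^2$. By Minkowski's inequality,
$$\mathbb E\Big[1_G\sup_{|t-t'|\le Ct'/L}\|T(t)-T(t')\|^2\Big]\le CV_n(t')/L^2.\tag{A.22}$$

**4. Part (a).** Use the estimator $T(\widehat\Delta_\alpha+t^*)$. Apply (A.20), and then (A.14) and (A.22) at $\Delta+t^*$. The risk is at most $(1+o(1))\operatorname{tr}(B)V_n(\Delta+t^*)$. When $r<r^*$, (A.21) shows that $V_n(\Delta+t^*)=(1+o(1))V_n(\Delta)$.

**5. Part (c).** Use (3.2) with $\widehat\Delta_\alpha$, the present $t^*$, and $\ell=(r-r^*)L$. Since $n^{-1/2}\le\|w\|\le1$, we have $J\le C\ell$. The other hypothesis of Lemma A.1 follows from (A.21).

Suppose (A.20) holds. If $\widehat\Delta_\alpha>t^*$, then $\Delta\ge t^*/2$ and so $|\widehat\Delta_\alpha-\Delta|\le C\Delta/L$. By (A.14) and (A.22), this event contributes at most $CV_n(\Delta)$ to the risk. If $\widehat\Delta_\alpha\le t^*$, then $\Delta\le2t^*$. Lemma A.1 with $t=\Delta$, together with (A.8), bounds this contribution by $(2+o(1))\ell\lambda_1(B)V_n(\Delta)$. ∎

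### A.6 Proof of Theorem 3.7

Use the prior of Section A.1 with $b=0$, $\eta=1/2$ and $\pi=1/40$. Take $\tau$ to be a constant small enough that $|g|\le1$ for every $\omega$. By (A.3) with $\gamma=1$, the laws of the data under $Q$ and $P_0$ are within
$$\pi+\tfrac12(e^{\Theta\theta^2}-1)^{1/2}$$
in total variation. Choose a constant $\theta>0$ that makes this at most $0.05$.

By coverage and (A.2), with $Q$-probability at least $0.95-o(1)$ the region contains a point of norm at least $\theta\sqrt{\lambda_1(B)/(4n)}$. Under $P_0$ this event has probability at least $0.9-o(1)$, and the region contains $0$ with probability at least $0.95$. So with $P_0$-probability at least $0.8$, the squared diameter is at least $\theta^2\lambda_1(B)/(4n)$. Finally, $V(0)\le1/(n\delta R)\le CR^*/(nR)$. ∎
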